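\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}

\title{A short proof of convergence for path-dependent neural jump ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
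\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{KNT} that an optimally trained path-dependent neural jump ODE converges to the conditional expectation of an irregularly and incompletely observed process. The observations are rounded and stored as the digits of one integer, to which the current time is added. The model can follow this scalar with a constant vector field and a jump map that is affine in the state. By martingale convergence, functions of the scalar approximate every square-integrable predictor. The proof needs no universality of signatures, no compact sets of paths and no time derivative of the conditional expectation. It also shows that one latent dimension and the first level of the signature suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many time series are recorded at irregular times, with only some coordinates available at each time. The best online forecast of such a series in the $L^2$-sense is the conditional expectation given the observations made so far. The path-dependent neural jump ODE (PD-NJ-ODE) learns this forecast with three neural networks. The first drives a latent state between observations, the second updates the state at each observation, and the third reads out a prediction. The main theorem of \citet[Theorem~4.1]{KNT} says that the minimizers of the training objective converge to the conditional expectation as the networks grow.

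Most of the work in that theorem lies in showing that \emph{some} choice of weights has nearly optimal loss. The original proof makes the latent state follow the conditional expectation itself. It must therefore approximate two unknown functionals on path space, namely the value after an observation and the time derivative between observations, and then control the errors outside compact sets.

We let the latent state follow the explicit process
\[
h_t = t+(T+1)\cdot\bigl(\text{the integer whose digits are the rounded observations up to time } t\bigr),
\]
where $T$ is the time horizon. Between observations $h$ grows at unit speed, and at an observation one digit is appended. These dynamics do not depend on the law of the data. The only unknown object left is a function of one real variable, which is supplied by the readout. Since this function can be taken bounded, it is enough to follow $h$ separately for each outcome, and no moment estimate for the latent state is needed.

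\subsection{Related work}\label{sec:related}
Neural jump ODEs and their objective were introduced by \citet{HKT} for completely observed It\^o diffusions. The extension to generic dynamics by \citet{KNT} uses the universal approximation theorem for signatures, a parametric version of it obtained from a partition of unity, and a compactness criterion for paths of bounded variation. Two networks approximate the conditional expectation and its derivative on a compact set. Two further networks, obtained from an $L^2$ approximation theorem, cancel the first two outside that set. The extensions by \citet{AHKT} and \citet{HKST} also rely on signatures. None of these tools appears below.

The closest work is that of \citet{KLT} on function-valued processes. The idea of proving convergence through the recurrent structure of the model, in place of the signature, is theirs, and it allows them to weaken continuity to measurability. They still represent the conditional expectation between observations as the integral of a square-integrable generalized derivative, and they work with a network class that is dense in $L^p$ and contains all affine maps. We dispense with the derivative and its approximation altogether, and use only uniform approximation on Euclidean balls. Since they treat a more general problem with a different architecture, this comparison concerns hypotheses and strategy rather than length.

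Our ingredients have precedents elsewhere. Storing a sequence in the digits of a recurrent state is due to \citet{SS}. Quantizing an input and encoding it as a scalar is the encoding scheme of \citet{PYLS}, which \citet{SHLK} adapted to recurrent networks. Combining an explicit memory, martingale convergence and a universal readout is the approach of \citet{GO} to reservoir computing in discrete time. The orthogonal decomposition of the loss and the passage from the loss to the metrics $d_k$ follow \citet{HKT} and \citet{KNT}; we include their proofs. Our contribution is to put the clock and the memory into one scalar with trivial dynamics and to derive the theorem from it.

\subsection{Outline of the work}
Section~\ref{sec:setting} gives the setting and the assumptions. Section~\ref{sec:model} recalls the model and introduces the scalar code. Section~\ref{sec:conv} proves the theorem and deduces its Monte Carlo version. The proof of the theorem uses only textbook measure theory \citep[see, e.g.,][]{Kal}.

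\section{Problem setting}\label{sec:setting}
We use the setting of \citet[Section~2]{KNT}. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $1$-norm and $\odot$ is the coordinate-wise product.

\subsection{Stochastic process and observation framework}
Let $X=(X_t)_{t\in[0,T]}$ be a c\`adl\`ag process in $\R^{d_X}$. It is observed at random times $0=t_0<t_1<\dots<t_n\le T$, where $n$ is random and finite. We set $t_i:=\infty$ for $i>n$, give all processes the value $0$ at $\infty$, and put $K:=\sup\{k:\P(n\ge k)>0\}$. The mask $M_i\in\{0,1\}^{d_X}$ marks the coordinates seen at $t_i$, and $M_0=(1,\dots,1)$. The $\sigma$-algebra $\cS$ generated by $n$, the times and the masks is independent of $X$. In \citet{KNT} this independence is expressed by a product space.

\subsection{Information \texorpdfstring{$\sigma$}{sigma}-algebra}
Let $n_t:=\max\{i:t_i\le t\}$ and $\tau(t):=t_{n_t}$. The schedule and the observations up to index $i$ are
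\[
S_i:=(t_j,M_j)_{j\le i\wedge n},\qquad O_i:=(t_j,M_j,M_j\odot X_{t_j})_{j\le i\wedge n}.
\]
The information at time $t$ is $\A_t:=\sigma(O_{n_t})$, and the information just before $t_k$ is $\A_{t_k-}:=\sigma(O_{k-1},t_k)$. We write $\mathbb D$ for the set of c\`adl\`ag $(\A_t)$-adapted processes in $\R^{d_X}$.

Let $x_i$ hold the latest value seen of each coordinate, that is, $x_0:=X_0$ and $x_i:=M_i\odot X_{t_i}+(1-M_i)\odot x_{i-1}$. Put $\xi_i:=(t_i,x_i)\in\R^D$ with $D:=1+d_X$. The interpolated observation path $\tilde X^{\le t}$ is piecewise linear with nodes $\xi_0,\dots,\xi_{n_t}$ and is constant after $\tau(t)$. We record the time and the nodes in the \emph{history}
\[
W_t:=(t,\xi_0,\dots,\xi_{n_t})\in\cW:=\bigsqcup_{i\ge0}\,[0,T]\times(\R^D)^{i+1}.
\]
Its left limit at an observation time is $W_{t_i-}=(t_i,\xi_0,\dots,\xi_{i-1})$.

\subsection{Assumptions}\label{sec:assumptions}
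\begin{assumption}\label{a:mask}
For each $1\le k\le K$ there is $c_k>0$ such that $\P(M_{k,j}=1\mid\A_{t_k-})\ge c_k$ a.s.\ on $\{n\ge k\}$, for all $1\le j\le d_X$.
\end{assumption}
\begin{assumption}\label{a:jump}
Almost surely, $X_{t_i}=X_{t_i-}$ for all $1\le i\le n$.
\end{assumption}
\begin{assumption}\label{a:F}
There is a Borel function $F:\cW\to\R^{d_X}$, continuous in its first argument, such that $\hat X_t:=F(W_t)$ is a version of $\E[X_t\mid\A_t]$ for each $t$.
\end{assumption}
\begin{assumption}\label{a:int}
$\E[\sup_{t\le T}|X_t|^2]<\infty$ and $\E[n]<\infty$.
\end{assumption}

These conditions follow from the hypotheses of \citet{KNT}. Assumption~\ref{a:jump} is their Assumption~3, and Assumption~\ref{a:int} follows from their Assumptions~5 and~6. Their Assumption~4 makes $\hat X_t$ a continuous function of $(t,\tau(t),\tilde X^{\le\tau(t)})$. The path depends continuously on its nodes, so this gives Assumption~\ref{a:F}, with $F:=0$ on lists of nodes whose times are not admissible. We do not need the differentiability and growth conditions of their Assumption~4, nor their Assumption~2. Finally, they use their Assumption~1 in the form that $M_{k,j}$ is independent of $t_k$, $n$ and $\A_{t_k-}$, with $\P(M_{k,j}=1)>0$. This gives Assumption~\ref{a:mask} with $c_k=\min_j\P(M_{k,j}=1)$.

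\begin{rem}
The wording of their Assumption~1 mentions only independence from the times and from $n$, while independence from $\A_{t_k-}$ is invoked in their proof. The assumption has to be read in the latter way. Indeed, let $X$ be a planar Brownian motion, let $T=n=2$ and $t_i=i$, and let $M_1=M_2$ be uniform on $\{(1,0),(0,1)\}$. In the notation introduced below, $Z:=\hat X+(1-M_1)\1_{[1,2]}$ satisfies $\Psi(Z)=\Psi(\hat X)$ and $d_2(Z,\hat X)=1$, so the minimizer would not be unique.
\end{rem}

\subsection{Distances between processes}
For $Z,Z'\in\mathbb D$ and $1\le k\le K$, let
\[
d_k(Z,Z'):=\E\bigl[\,|Z_{t_k-}-Z'_{t_k-}|\;\big|\;n\ge k\bigr].
\]
Following \citet{KNT}, two processes are called \emph{indistinguishable} if all these distances vanish. For non-negative random variables $V_i$ and for $Z\in\mathbb D$ we also write
\[
\langle V_i\rangle:=\E\Bigl[\frac1n\sum_{i=1}^nV_i\Bigr],\qquad
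\|Z\|^2:=\bigl\langle|Z_{t_i-}|^2+|Z_{t_i}|^2\bigr\rangle ,
\]
where an empty average is $0$. Both $\langle V_i^2\rangle^{1/2}$ and $\|Z\|$ are $L^2$-seminorms, so they satisfy the triangle inequality.

\section{The model and a scalar code for its input}\label{sec:model}

\subsection{Recall: path-dependent neural jump ODE}
Let $\tilde{\mathcal N}$ be a class of feedforward networks with Lipschitz activation functions that approximates every continuous map between Euclidean spaces uniformly on compact sets. This is the standing hypothesis of \citet{KNT}; see \citet{Hor} for examples. A \emph{bounded output network} is a map $\Gamma_\gamma\circ\tilde f$, where $\tilde f\in\tilde{\mathcal N}$ and $\Gamma_\gamma$ is the projection onto the closed ball of trainable radius $\gamma$ around $0$.

The data enter the model through the vector
\[
U_t:=\bigl(\pi(\tilde X^{\le\tau(t)}-X_0),\,X_0,\,\tilde X^\star_t,\,n_t,\,\delta_t\bigr).
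\]
Here $\pi$ is the signature truncated at some level $\ge1$, $\tilde X^\star_t:=\max_{i\le n_t}|x_i|_1$, and $\delta_t$ is the smallest gap between observation times up to $t$ (any finite default before $t_1$). We use only two properties of this adapted process. First, $U$ is constant between observations. Second, $x_i$ is a fixed linear function of $U_{t_i}$, because the first level of the signature is the increment $x_i-X_0$.

\begin{definition}\label{def:model}
Fix a latent dimension $d_H\ge1$. Let $f$ and $\rho$ be bounded output networks with values in $\R^{d_H}$, let $g\in\tilde{\mathcal N}$ have values in $\R^{d_X}$, and let $\theta$ collect their parameters. With $H_{0-}:=0$, the PD-NJ-ODE is
\begin{equation}\label{eq:model}
\begin{aligned}
H_{t_i}&=\rho(H_{t_i-},t_i,U_{t_i}) &&\text{for } 0\le i\le n,\\
\tfrac{d}{dt}H_t&=f(H_t,t,\tau(t),U_t) &&\text{between observations},\\
Y^\theta_t&=g(H_t).
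\end{aligned}
\end{equation}
\end{definition}

Since $f$ is Lipschitz, \eqref{eq:model} has a unique solution for each outcome, and $Y^\theta\in\mathbb D$. Let $\Theta_m$ be the set of parameters for which the widths, the depths, the signature level, the norms of the weights and the radii $\gamma$ are at most $m$. These sets increase to the set $\Theta$ of all parameters. The objective functions are
\[
\Psi(Z):=\langle a_i(Z)^2\rangle\in[0,\infty],\qquad \Phi(\theta):=\Psi(Y^\theta),
\]
where
\[
a_i(Z):=|M_i\odot(X_{t_i}-Z_{t_i})|+|M_i\odot(Z_{t_i}-Z_{t_i-})|.
\]

\subsection{The scalar code}\label{sec:code}
For $\ell\ge1$, partition $\R^D$ into the dyadic cubes $2^{-\ell}(v+[0,1)^D)$, $v\in\mathbb Z^D$, that lie in $[-\ell,\ell)^D$, together with the complement of $[-\ell,\ell)^D$. Number the cells $1,\dots,B_\ell-1$, and let $q_\ell(z)$ be the number of the cell containing $z$.

\begin{definition}
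The code of resolution $\ell$ is the map $\chi_\ell:\cW\to\R$ given by
\[
\chi_\ell(t,z_0,\dots,z_i):=t+(T+1)\sum_{j=0}^iB_\ell^{\,i-j}q_\ell(z_j).
\]
\end{definition}

The process $h_t:=\chi_\ell(W_t)$ has slope $1$ between observations. With $h_{0-}:=0$, it satisfies
\begin{equation}\label{eq:rec}
h_{t_i}=t_i+B_\ell\,(h_{t_i-}-t_i)+(T+1)\,q_\ell(\xi_i),\qquad 0\le i\le n.
\end{equation}

\begin{prop}\label{prop:dense}
Let $\mu$ be a finite Borel measure on $\cW$. The functions $G\circ\chi_\ell$, with $\ell\ge1$ and $G:\R\to\R^{d_X}$ bounded and continuous, are dense in $L^2(\mu;\R^{d_X})$.
\end{prop}

\begin{proof}
We may assume that $\mu$ is a probability measure. Dividing $\chi_\ell$ by $T+1$ leaves the remainder $t$ and an integer quotient. The base-$B_\ell$ expansion of this quotient is the list $q_\ell(z_0),\dots,q_\ell(z_i)$, since none of these digits is zero. Hence $\sigma(\chi_\ell)$ is generated by $t$ and this list. The partitions are nested and together generate the Borel sets of $\R^D$. The $\sigma$-algebras $\sigma(\chi_\ell)$ therefore increase and together generate the Borel sets of $\cW$.

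By martingale convergence, every $\varphi\in L^2(\mu;\R^{d_X})$ is the $L^2$-limit of $\E_\mu[\varphi\mid\chi_\ell]=G_\ell\circ\chi_\ell$, where $G_\ell\in L^2(\mu\circ\chi_\ell^{-1};\R^{d_X})$. Bounded continuous functions are dense in the latter space, as they are for every finite Borel measure on $\R$.
\end{proof}

\section{Convergence guarantees}\label{sec:conv}

\subsection{Convergence of the theoretical loss function}
By Section~\ref{sec:assumptions}, the following statement contains \citet[Theorem~4.1]{KNT}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:mask} to~\ref{a:int} hold, let $d_H\ge1$ be arbitrary, and let $\theta_m^{\min}$ minimize $\Phi$ on $\Theta_m$ for each $m$. Then $\hat X$ is the unique minimizer of $\Psi$ on $\mathbb D$ up to indistinguishability, and
\[
\Phi(\theta_m^{\min})\xrightarrow{m\to\infty}\min_{Z\in\mathbb D}\Psi(Z)=\Psi(\hat X).
\]
Moreover, $d_k(Y^{\theta_m^{\min}},\hat X)\to0$ as $m\to\infty$, for every $1\le k\le K$.
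\end{theorem}

We first show that the model can reproduce any bounded continuous function of the code.

\begin{lemma}\label{lem:track}
Let $h=\chi_\ell(W)$ for some $\ell\ge1$, and let $G:\R\to\R^{d_X}$ be bounded and continuous. Then there are $\theta_r\in\Theta$ with $\|Y^{\theta_r}-G(h)\|\to0$ as $r\to\infty$.
\end{lemma}

\begin{proof}
For $r\ge1$, the moving average $q^{(r)}(z):=\int_{[0,1]^D}q_\ell(z+v/r)\,dv$ is continuous. For each fixed $z$ it equals $q_\ell(z)$ once $r$ is large, because $q_\ell$ is constant on every half-open dyadic cube of side $2^{-\ell}$.

Let $e$ be the first unit vector of $\R^{d_H}$, and let $y_1$ denote the first coordinate of the latent input $y$. Choose networks $f_r$ and $\rho_r$ that, on the balls of radius $r$ in their input spaces, are within $1/r$ of the continuous maps
\[
e\qquad\text{and}\qquad\bigl(t+B_\ell\,(y_1-t)+(T+1)\,q^{(r)}(t,x)\bigr)\,e ,
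\]
respectively. Here $x$ is read off linearly from the input $U$. Give $f_r$ the output radius $2$, and give $\rho_r$ a radius $\gamma_r$ so large that neither projection acts on these balls. The resulting latent process satisfies $|H^r_t|\le\gamma_r+2T$. Choose $g_r$ within $1/r$ of $y\mapsto G(y_1)$ on the ball of this radius. For the parameter $\theta_r$ of these three networks,
\begin{equation}\label{eq:readout}
|Y^{\theta_r}_t-G(H^r_{t,1})|\le1/r\qquad\text{for all times and all outcomes.}
\end{equation}

Now fix an outcome, so that $(t,\tau(t),U_t)$ ranges over a bounded set. We claim that
\[
H^r_{t_i-}\to h_{t_i-}\,e\quad\text{and}\quad H^r_{t_i}\to h_{t_i}\,e,\qquad 0\le i\le n.
\]
The first limit is trivial for $i=0$. Suppose that it holds for some $i$. For large $r$, the input of $\rho_r$ at $t_i$ then lies in the ball of radius $r$, and $q^{(r)}(\xi_i)=q_\ell(\xi_i)$. So \eqref{eq:rec} gives the second limit. If $i<n$, then $|f_r|\le2$ shows that $H^r$ is bounded on $[t_i,t_{i+1})$ uniformly in $r$. For large $r$, the inputs of $f_r$ on this interval thus lie in the ball of radius $r$, whence
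\[
\bigl|H^r_{t_{i+1}-}-H^r_{t_i}-(t_{i+1}-t_i)\,e\bigr|\le T/r .
\]
This gives the first limit for $i+1$ and proves the claim.

By \eqref{eq:readout} and the continuity of $G$, the difference $Y^{\theta_r}-G(h)$ tends to $0$ at every $t_i$ and $t_i-$, $1\le i\le n$. It is bounded by $1+2\sup|G|$, so dominated convergence concludes the proof.
\end{proof}

The process $\hat X$ is defined at deterministic times, whereas the loss evaluates it at random times. The next lemma passes from the former to the latter. Put $\cG_i:=\sigma(O_i)\vee\cS$.

\begin{lemma}\label{lem:cond}
For $i\ge1$, almost surely on $\{n\ge i\}$,
\[
\hat X_{t_i}=\E[X_{t_i}\mid\cG_i]\qquad\text{and}\qquad\hat X_{t_i-}=\E[X_{t_i}\mid\cG_{i-1}].
\]
Moreover, $\1_{\{n\ge i\}}Z_{t_i-}$ is $\A_{t_i-}$-measurable for every $Z\in\mathbb D$.
\end{lemma}

\begin{proof}
Fix $s\in[0,T]$ and $j\ge0$, and let $V:=\E[X_s\mid O_j]$. For $A\in\cS$, independence gives $\P(A\mid X,S_j)=\P(A\mid S_j)$. Since $\sigma(S_j)\subseteq\sigma(O_j)\subseteq\sigma(X,S_j)$, every $C\in\sigma(O_j)$ satisfies
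\[
\E[(X_s-V)\1_C\1_A]=\E[(X_s-V)\1_C\,\P(A\mid S_j)]=0 .
\]
Thus $V=\E[X_s\mid\cG_j]$. The choice $A=\{n_s=j\}$, on which $\A_s$ and $\sigma(O_j)$ coincide, also shows that $V=\hat X_s$ there. Hence
\begin{equation}\label{eq:fixed}
\hat X_s=\E[X_s\mid\cG_j]\quad\text{a.s.\ on }\{n_s=j\}.
\end{equation}
By splitting according to the value of $s$, this extends to $\cS$-measurable times $s$ with countably many values.

On $\{n\ge i\}$, the times $s_r^+:=T\wedge(\lceil rt_i\rceil/r)\ge t_i$ and $s_r^-:=(\lceil rt_i\rceil-1)/r<t_i$ tend to $t_i$. For large $r$ they satisfy $n_{s_r^+}=i$ and $n_{s_r^-}=i-1$. Insert them in \eqref{eq:fixed} and let $r\to\infty$. Both $X$ and $\hat X$ are c\`adl\`ag, so conditional dominated convergence and Assumption~\ref{a:jump} give the two identities.

Finally, $Z_s\1_{\{t_{i-1}\le s<t_i\}}$ is $\A_{t_i-}$-measurable for deterministic $s$, and hence for $s=s_r^-$. Letting $r\to\infty$ gives the last assertion.
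\end{proof}

\begin{lemma}\label{lem:loss}
Both $\|\hat X\|$ and $\Psi(\hat X)$ are finite. For $Z\in\mathbb D$ and $R:=Z-\hat X$,
\begin{equation}\label{eq:sandwich}
\Psi(\hat X)+\bigl\langle|M_i\odot R_{t_i-}|^2\bigr\rangle\;\le\;\Psi(Z)\;\le\;\bigl(\Psi(\hat X)^{1/2}+3\|R\|\bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The weights $\1_{\{n\ge i\}}/n$ are $\cS$-measurable, so inside $\langle\cdot\rangle$ we may condition on $\cG_i$ or $\cG_{i-1}$. Lemma~\ref{lem:cond} and Jensen's inequality then give $\|\hat X\|^2\le2\,\E[\sup_t|X_t|^2]<\infty$. The lemma also gives $M_i\odot\hat X_{t_i}=M_i\odot X_{t_i}$, because $M_i$ and $M_i\odot X_{t_i}$ are $\cG_i$-measurable. Hence $\Psi(\hat X)\le2\|\hat X\|^2$ and $a_i(\hat X)=|\varepsilon_i|$, where $\varepsilon_i:=M_i\odot(X_{t_i}-\hat X_{t_i-})$. By the triangle inequality,
\begin{equation}\label{eq:pointwise}
|\varepsilon_i-M_i\odot R_{t_i-}|\;\le\;a_i(Z)\;\le\;|\varepsilon_i|+2|R_{t_i}|+|R_{t_i-}| .
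\end{equation}
The right half and Minkowski's inequality give the upper bound in \eqref{eq:sandwich}. On $\{n\ge i\}$, Lemma~\ref{lem:cond} shows that $\E[\varepsilon_i\mid\cG_{i-1}]=0$ and that $M_i\odot R_{t_i-}$ is $\cG_{i-1}$-measurable. Therefore, whether or not $R$ is integrable,
\[
\E\bigl[|\varepsilon_i-M_i\odot R_{t_i-}|^2\bigm|\cG_{i-1}\bigr]=\E\bigl[|\varepsilon_i|^2\bigm|\cG_{i-1}\bigr]+|M_i\odot R_{t_i-}|^2 .
\]
Applying $\langle\cdot\rangle$ and the left half of \eqref{eq:pointwise} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sandwich}, $\hat X\in\mathbb D$ minimizes $\Psi$. Let $Z\in\mathbb D$ and $R=Z-\hat X$. Conditioning on $\A_{t_k-}$ and using Assumption~\ref{a:mask}, then the Cauchy--Schwarz inequality, and then \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:dk}
\begin{aligned}
c_k\,\P(n\ge k)\,d_k(Z,\hat X)
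&\le\E\bigl[\1_{\{n\ge k\}}|M_k\odot R_{t_k-}|_1\bigr]\\
&\le(d_X\E[n])^{1/2}\;\E\bigl[\1_{\{n\ge k\}}\tfrac1n|M_k\odot R_{t_k-}|^2\bigr]^{1/2}\\
&\le(d_X\E[n])^{1/2}\,\bigl(\Psi(Z)-\Psi(\hat X)\bigr)^{1/2}.
\end{aligned}
\end{equation}
In particular, every minimizer is indistinguishable from $\hat X$.

Next, define the finite measure $\mu(A):=\langle\1_A(W_{t_i-})+\1_A(W_{t_i})\rangle$ on $\cW$. If $\varphi$ is Borel and continuous in its first argument, the left limit of $\varphi(W)$ at $t_i$ is $\varphi(W_{t_i-})$, so $\|\varphi(W)\|=\|\varphi\|_{L^2(\mu)}$. Thus $F\in L^2(\mu)$ by Lemma~\ref{lem:loss}, and
\[
\|Y^\theta-\hat X\|\le\|Y^\theta-G(\chi_\ell(W))\|+\|G\circ\chi_\ell-F\|_{L^2(\mu)}
\]
for all $\theta$, all $\ell$ and all bounded continuous $G$. Proposition~\ref{prop:dense} makes the second term arbitrarily small by a choice of $\ell$ and $G$. Lemma~\ref{lem:track} then does the same for the first term by a choice of $\theta$. Hence $\inf_\Theta\Phi=\Psi(\hat X)$ by \eqref{eq:sandwich}. Since the sets $\Theta_m$ increase to $\Theta$, the values $\Phi(\theta^{\min}_m)$ decrease to $\Psi(\hat X)$. Convergence in $d_k$ now follows from \eqref{eq:dk}.
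\end{proof}

\begin{rem}
The proof applies equally to any $\theta_m\in\Theta_m$ with $\Phi(\theta_m)-\inf_{\Theta_m}\Phi\to0$. It also covers the ``equivalent objective function'' of \citet{KNT}, in which $Z_{t_i}-Z_{t_i-}$ is replaced by $X_{t_i}-Z_{t_i-}$, because \eqref{eq:pointwise} remains true. Further observed coordinates, such as time or the coordinate-wise numbers of observations, may be appended to the interpolated path, which only changes $D$. A time coordinate is not required, since tree-like equivalence of paths plays no role here.
\end{rem}

\begin{rem}\label{rem:noF}
If the coordinate-wise numbers of observations are appended to $x_i$, then Assumption~\ref{a:F} can be dropped. In this case $z=(\xi_0,\dots,\xi_i)$ and $O_i$ determine each other. Let $\kappa_i$ be a regular conditional law of $X$ given $O_i$. Put $F(t,z):=\int w_t\,\kappa_i(z,dw)$ where $\int\sup_t|w_t|\,\kappa_i(z,dw)<\infty$, and $F:=0$ elsewhere. This function is Borel and c\`adl\`ag in $t$, and $\hat X_t:=F(W_t)$ is a version of $\E[X_t\mid\A_t]$ by the first paragraph of the proof of Lemma~\ref{lem:cond}. Beyond the c\`adl\`ag property, continuity of $F$ was used only for the identity $\hat X_{t_i-}=F(W_{t_i-})$. To restore it in the last step of the proof, replace $F$ by its left limit in $t$ wherever $t$ exceeds the last observation time. This leaves $F(W_{t_i})$ unchanged.
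\end{rem}

\subsection{Convergence of the Monte Carlo approximation}
For completeness we deduce the sampled version of the theorem \citep[Section~4.2]{KNT}, by the standard argument. Let $\hat\Phi_N(\theta)$ be the mean of $\frac1n\sum_{i=1}^na_i(Y^\theta)^2$ over $N$ independent copies of the data. As in that paper, $\Theta_m$ is taken to be compact: it consists of finitely many architectures, each with a compact set of weights and radii.

We use the uniform law of large numbers \citep[Theorem~2]{Jen}. It states that for i.i.d.\ random continuous functions on a compact subset of a Euclidean space, with integrable supremum norm, the sample means converge uniformly to the expectation almost surely.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $\theta^{\min}_{m,N}$ minimize $\hat\Phi_N$ on $\Theta_m$. Almost surely, for every $m$ and as $N\to\infty$, we have $\hat\Phi_N\to\Phi$ uniformly on $\Theta_m$, and both $\Phi(\theta^{\min}_{m,N})$ and $\hat\Phi_N(\theta^{\min}_{m,N})$ tend to $\Phi(\theta^{\min}_m)$. Moreover, there is an increasing random sequence $(N_m)$ such that, almost surely, $d_k(Y^{\theta^{\min}_{m,N_m}},\hat X)\to0$ for every $1\le k\le K$. Here $\Phi$ and $d_k$ are evaluated with the trained parameter held fixed.
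\end{cor}

\begin{proof}
For each outcome, $Y^\theta_{t_i}$ and $Y^\theta_{t_i-}$ are continuous in $\theta\in\Theta_m$, by Gronwall's inequality and induction over $i$. Since $|H_t|\le m(1+T)$, the output is bounded on $\Theta_m$ by a constant $C_m$. The loss of one sample is therefore at most $(\sup_t|X_t|+3C_m)^2$, which is integrable. Hence $\eta_{m,N}:=\sup_{\Theta_m}|\hat\Phi_N-\Phi|\to0$ almost surely. By minimality,
\[
|\hat\Phi_N(\theta^{\min}_{m,N})-\Phi(\theta^{\min}_m)|\le\eta_{m,N},\qquad
0\le\Phi(\theta^{\min}_{m,N})-\Phi(\theta^{\min}_m)\le2\eta_{m,N}.
\]
Let $N_0:=0$, and let $N_m$ be the first $N>N_{m-1}$ with $\eta_{m,N}\le1/m$. Then $\Phi(\theta^{\min}_{m,N_m})\to\Psi(\hat X)$ by Theorem~\ref{thm:main}, and \eqref{eq:dk} gives the last claim.
\end{proof}

\section{Conclusion}
The convergence of the PD-NJ-ODE follows from three facts: the loss splits orthogonally, the latent state can run a clock while appending digits, and functions of the resulting scalar are dense in $L^2$. The argument gives the theorem of \citet{KNT} for every latent dimension and without differentiability of the conditional expectation. The weights constructed here serve only to bound the minimal loss. They give no rate of convergence and are not meant for use in training, where the experiments of \citet{KNT} show that the signature input is helpful.

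\end{document}
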